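\documentclass[pre,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\bZ}{{\bar Z}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Permanent Hysteresis and Exact Critical Points\\ for Punishment on a Lattice of Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of the Public Goods game suggest that punishment gives a population a memory of its past. A short-range system in thermal equilibrium can keep such a memory forever only at exceptional parameter values. We study the game with four strategies on the square lattice, with $m$ players per site, horizontal ties that are an integer $j$ times as strong as vertical ones, and Glauber updates of one trait at a time. In the limit of large $m$, at fixed fine and cost per encounter, we find the phase diagram in closed form. There are two critical values of the synergy. Beyond one of them every stationary state is cooperative, and beyond the other punishment disappears from every stationary state. Between them both phases are stable for all time, already at large finite $m$. The two values are distinct exactly when $j\geq2$ and the fine differs from the cost. The bistability extends to a class of lattices in every dimension $d\geq2$, and survives an arbitrary removal of a small fraction of the players from each site.
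\end{abstract}

\maketitle

Punishing free-riders can sustain cooperation, even though the punisher pays for it~\cite{FehrGachter2002,Brandtetal2003,Helbingetal2010}. One would like to know how large the return on cooperation must be for this to work, and whether the answer depends on the history of the population. Adami and Hintze~\cite{AdamiHintze2018} proposed to settle such questions with the thermodynamics of spin systems, with the aim of finding closed formulas for the critical point. For a chain, they derived from the partition function of one focal player a formula that involves the fine but not the cost of punishment. They interpreted punishment as a magnetic field, to account for the hysteresis seen in earlier simulations~\cite{HintzeAdami2015}. They named two dimensions, larger groups and impurities as the next problems. Other treatments of spatial games use different mappings to the Ising chain~\cite{BenjaminSarkar}, approximate master equations~\cite{TakiguchiNemoto}, or the limit of weak selection~\cite{Allenetal2017}.

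The magnetic analogy leaves a basic question open. The hysteresis of an Ising magnet is transient, because a droplet of the favored phase eventually forms and takes over. Without detailed balance, two phases can instead be stable forever on a whole interval of parameters. Toom proved this for certain cellular automata~\cite{Toom1980} (see also~\cite{BennettGrinstein1985}). In the quadratic contact process, which has an absorbing state, the effect has been traced to interfaces whose direction of motion depends on their orientation~\cite{LiuGuoEvans2007,LiuWangEvans2018,BessonovDurrett}. Recently, an Ising model coupled to two heat baths was designed to simulate Toom's rule~\cite{StahlLakeKhemani}. The punishment game has no absorbing state and treats opposite directions alike, and we know of no earlier proof that its hysteresis can be permanent.

Here we prove that it can, for large groups on a lattice with ties of two strengths, and we compute both ends of the loop. We first define the game and treat equal fine and cost, where a Hamiltonian exists and a standard argument excludes permanent hysteresis. We then solve the case of unequal fine and cost, and finally turn to other lattices and to impurities. The estimates behind the results are proved in the Methods.

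\subsection{Public Goods game with punishment in two dimensions}

Each site $x\in\Z^2$ is a {\em village} of $m$ players. Let $N=\{\pm e_1,\pm e_2\}$, fix an integer $j\geq1$, and put
\[
w(\pm e_1)=j,\qquad w(\pm e_2)=1 .
\]
The partners of a player in $x$ are all players in the villages $x+z$, $z\in N$, each counted $w(z)$ times. Every player thus has $k=2(j+1)m$ partners, and all ties are mutual. The usual square lattice is the case $m=j=1$.

A player may carry either, both or neither of two traits, defection and punishment. This gives cooperators C, defectors D, moralists M (who punish and do not defect) and immoralists I (who do both). If $N_{\rm C},\dots,N_{\rm I}$ count the partners with each strategy, the payoffs are~\cite{HintzeAdami2015,AdamiHintze2018}
\begin{align*}
\Pi_{\rm C}&=\frac{r(N_{\rm C}+N_{\rm M}+1)}{k+1}-1, &
\Pi_{\rm M}&=\Pi_{\rm C}-\gamma\,\frac{N_{\rm D}+N_{\rm I}}{k},\\
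\Pi_{\rm D}&=\frac{r(N_{\rm C}+N_{\rm M})}{k+1}-\epsilon\,\frac{N_{\rm M}+N_{\rm I}}{k}, &
\Pi_{\rm I}&=\Pi_{\rm D}-\gamma\,\frac{N_{\rm D}+N_{\rm I}}{k},
\end{align*}
where $r$ is the synergy, $\epsilon>0$ the fine and $\gamma>0$ the cost. Each player reconsiders each trait at rate one. She switches it with the Glauber probability $\sigma(\beta\,\Delta\Pi)$, where $\Delta\Pi$ is her gain from switching and $\sigma(u)=1/(1+e^{-u})$. Define
\[
h=\beta\Big(1-\frac{r}{k+1}\Big),\qquad a=\frac{\beta\epsilon}{k},\qquad g=\frac{\beta\gamma}{k}.
\]
Let $D_x$ and $P_x$ be the numbers of players in $x$ who defect and who punish. After an update of the corresponding trait, a player in $x$
\begin{equation}\label{rule}
\begin{aligned}
&\text{defects with probability }&&\sigma\Big(h-a\sum_{z\in N}w(z)P_{x+z}\Big),\\
&\text{punishes with probability }&&\sigma\Big(-g\sum_{z\in N}w(z)D_{x+z}\Big).
\end{aligned}
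\end{equation}
We keep $h$, $a$ and $g$ fixed as $m$ grows. At any fixed $\beta$, this means that the return per head $r/(k+1)$ is fixed, as are the fine and the cost per encounter. For $a\neq g$, Eq.~(\ref{rule}) is a nonreciprocal Ising model in the sense of~\cite{FruchartVitelli}.

The dynamics preserves the order in which a configuration is higher if it has more punishment and less defection. By the theory of attractive systems~\cite{Liggett1985}, a population that starts as all M decreases in law to a stationary state $\mu_{\rm M}$, and one that starts as all D increases to a stationary state $\mu_{\rm D}$. Every stationary state lies between these two, and both decrease as $h$ grows.

We call a state {\em $\delta$-cooperative} if $\Pr(D_x>0)\leq\delta$ for every $x$, and {\em $\delta$-defective} if $\Pr(P_x>0)\leq\delta$ for every $x$. Let $M$ be the frequency of contributing players minus that of defecting players. In the first case $M\geq1-2\delta$. In the second case, stationarity and Eq.~(\ref{rule}) put $M$ within $8\delta$ of $-\tanh(h/2)$, its value in the game without punishment. For small $\delta$, a stationary state cannot have both properties.

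\subsection{Equal fine and cost}

For $a=g$, Eq.~(\ref{rule}) is the heat-bath dynamics of the Hamiltonian
\[
\beta H=a\sum_{x,z}w(z)D_xP_{x+z}-h\sum_xD_x .
\]
The convexity argument of Lebowitz and Martin-L\"of~\cite{LebowitzMartinLof1972} then applies.

\begin{proposition}\label{equal}
If $a=g$, then for every $m$ and $j$ the stationary state is unique for all but countably many $h$.
\end{proposition}

\pf The states $\mu_{\rm M}$ and $\mu_{\rm D}$ are the two extreme Gibbs states of $H$, and they are translation invariant. The pressure is convex in $h$, so it is differentiable outside a countable set. Where it is differentiable, all translation-invariant Gibbs states have the same mean of $D_x$. An ordered coupling of $\mu_{\rm M}$ and $\mu_{\rm D}$ then agrees on who defects. By stationarity and Eq.~(\ref{rule}) the two states also have the same frequency of punishers, so they coincide. \done

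\subsection{Unequal fine and cost}

Let $Z\in\{D,P\}$ denote a trait and $\bZ$ the other trait. Put
\[
h_D=h,\quad h_P=0,\qquad \kappa_D=g,\quad\kappa_P=a,\qquad b=\max(a,g),
\]
so that $\kappa_Z$ is the pressure that one carrier of $Z$ exerts against $\bZ$. With $f(u)=\ln(1+e^u)$ and $\varphi(u,c)=f(u)-f(u-c)$, define the {\em barriers}
\begin{equation}\label{barrier}
\Gamma_Z(w)=\sum_{n=0}^\infty\varphi(h_Z-nwb,\,w\kappa_Z).
\end{equation}
The barrier $\Gamma_P(w)$ does not depend on $h$, while $\Gamma_D(w)$ increases continuously and strictly from $0$ to $\infty$. They are therefore equal at exactly one value $h=h_w$, the root of
\begin{equation}\label{critical}
\prod_{n=0}^\infty\frac{1+e^{h-nwb}}{1+e^{h-nwb-wg}}
=\prod_{n=0}^\infty\frac{1+e^{-nwb}}{1+e^{-nwb-wa}} .
\end{equation}
For $a\geq g$ the right side equals $2$, and for $a\leq g$ the left side equals $1+e^h$. Let $h_-=\min(h_1,h_j)$ and $h_+=\max(h_1,h_j)$.

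\begin{theorem}\label{main}
Fix $a,g>0$, an integer $j\geq1$, a real number $h$, and $\delta>0$. For all sufficiently large $m$, the dynamics (\ref{rule}) on $\Z^2$ has the following properties.
\begin{enumerate}
\item[(i)] If $h<h_-$, every stationary state is $\delta$-cooperative.
\item[(ii)] If $h_-<h<h_+$, then $\mu_{\rm M}$ is $\delta$-cooperative and $\mu_{\rm D}$ is $\delta$-defective.
\item[(iii)] If $h>h_+$, every stationary state is $\delta$-defective.
\end{enumerate}
Moreover, $h_-<h_+$ if and only if $a\neq g$ and $j\geq2$.
\end{theorem}

The two critical synergies are $r=(k+1)(1-h_\pm/\beta)$. By monotonicity in $h$, one finite $m$ serves for a whole compact subinterval of $(h_-,h_+)$. Monotonicity also allows $h$ to vary with time inside that subinterval, as slowly as one likes. A population that starts as all M then stays $\delta$-cooperative forever, and one that starts as all D stays $\delta$-defective forever.

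For example, $a=3$, $g=1$ and $j=2$ give $h_-\approx0.31$ and $h_+\approx0.97$. Three limits of Eq.~(\ref{critical}) are elementary:
\begin{align}
h_w&\to\ln\big(2^{\epsilon/\gamma}-1\big)&&\text{as }a,g\to0\text{ with }a/g=\epsilon/\gamma\text{ fixed},\label{mild}\\
h_w&\to0&&\text{as }w\to\infty,\label{hard}\\
h_w&\to-\ln\big(1-2e^{-wg}\big)&&\text{as }a\to\infty\text{ with }wg>\ln2 .\label{severe}
\end{align}
By Eqs.~(\ref{mild}) and (\ref{hard}), the loop can cover almost all of the interval between $0$ and $\ln(2^{\epsilon/\gamma}-1)$. The independence of the cost that was reported for the chain~\cite{AdamiHintze2018} does not carry over to large groups. In the limit (\ref{severe}) of severe fines, it is the cost that sets the critical point.

The following picture explains the theorem, although it is not part of the proof. Take $a>g$, and let a village try to clear an adjacent village of defectors through a tie of weight $w$. While it has $n$ punishers, each player next door defects with probability $\sigma(h-nwa)$. The next punisher then appears at a rate of order $e^{-m\varphi(h-nwa,wg)}$, and the exponents add up to $m\Gamma_D(w)$. In the other direction, the cheapest way to lose a village of punishers is for all of them to drop the trait by chance, at a rate of order $2^{-m}$. A horizontal interface moves through the weak ties, and a vertical interface through the strong ties. Inside the loop, cooperation wins the first contest and defection wins the second. An island of either phase is therefore crushed along one of the two axes.

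Theorem~\ref{main} follows from two statements that treat the traits symmetrically. We say that {\em $Z$ prevails} in a family of states if $\Pr(\bZ_x>0)\to0$ as $m\to\infty$, uniformly over the family and over $x$.

\begin{proposition}\label{stable}
If $\Gamma_\bZ(w)<\Gamma_Z(w)$ for $w=1$ or for $w=j$, then $Z$ prevails in the extreme stationary state that favors it ($\mu_{\rm M}$ for $Z=P$, and $\mu_{\rm D}$ for $Z=D$).
\end{proposition}

\begin{proposition}\label{takeover}
If $\Gamma_\bZ(j)<\Gamma_Z(1)$, then $Z$ prevails in all stationary states.
\end{proposition}

\noindent{\em Proof of Theorem~\ref{main}.} The function $\varphi(u,c)$ is strictly increasing in $u$. For an integer $w\geq1$ and $0<\kappa\leq b$, this gives
\begin{equation}\label{split}
\varphi(u,w\kappa)=\sum_{i=0}^{w-1}\varphi(u-i\kappa,\kappa)\geq\sum_{i=0}^{w-1}\varphi(u-ib,\kappa).
\end{equation}
Hence $\Gamma_Z(j)\geq\Gamma_Z(1)$, with strict inequality exactly when $j\geq2$ and $\kappa_Z<b$. At least one trait has $\kappa_Z=b$, and its barrier telescopes to $f(h_Z)$ for every $w$. So $h_1\neq h_j$ exactly when $a\neq g$ and $j\geq2$.

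If $h<h_+$, Proposition~\ref{stable} applies to $P$, and if $h>h_-$ it applies to $D$. This proves (ii). If $h<h_-$, then $\Gamma_D(w)<\Gamma_P(w)$ for both $w=1$ and $w=j$. One of the two barriers does not depend on $w$, so $\Gamma_D(j)<\Gamma_P(1)$, and Proposition~\ref{takeover} gives (i). Exchanging the traits gives (iii). \done

\subsection{Other lattices and impurities}

Bistability only requires two suitable ties at the edge of the neighborhood. It also tolerates players who abstain permanently, by which we mean that they are deleted from the counts in Eq.~(\ref{rule}).

\begin{theorem}\label{general}
Let $d\geq2$, and let $N=-N$ be a finite subset of $\Z^d\setminus\{0\}$ with positive integer weights $w(z)=w(-z)$. Suppose that the convex hull of $N$ has a vertex of weight $1$ and a vertex of weight $j=\max_zw(z)$. Fix $a,g>0$ and $h\in(h_-,h_+)$. Then there is $\rho>0$ such that, for every $\delta>0$ and all sufficiently large $m$, conclusion (ii) of Theorem~\ref{main} holds, even if up to $\rho m$ arbitrarily chosen players abstain in each village.
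\end{theorem}

The lattice may have all the symmetries of the square. An example has ties of weight $1$ to $(\pm3,0)$ and $(0,\pm3)$, and ties of weight $2$ to $(\pm2,\pm2)$. The tolerance to impurities contrasts with equilibrium, where quenched randomness rounds first-order transitions in two dimensions under broad conditions~\cite{AizenmanWehr1990}.

\subsection{Discussion}

For large groups, the search for a closed formula begun in~\cite{AdamiHintze2018} succeeds, but it yields one critical point for each strength of tie. When the fine equals the cost these points coincide, and an interval of bistability is impossible for every group size. As soon as the fine and the cost differ, the outcome of a contest between the phases depends on the tie through which it is fought. No comparison of two bulk free energies can then give the outcome in both directions. Establishing cooperation takes a strictly higher synergy than maintaining it, and waiting does not close the gap.

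Several questions remain. We give no practical bound on how large $m$ must be, and Theorem~\ref{main} says nothing about $m=1$ or about the points $h=h_\pm$. For $j=1$ the loop closes as $m\to\infty$, but a narrow loop at finite $m$ is not excluded when $a\neq g$. The simulations in~\cite{AdamiHintze2018} also allow a player to try a strategy that differs in both traits, and we have not treated that variant, nor updating by imitation.

\section*{Methods}

We fix the trait $Z$. Constants do not depend on $m$, and $o(1)$ refers to $m\to\infty$, uniformly in space and time. Distances are $\ell^1$ distances.

\subsection*{Clocks and held villages}

Every player has a {\em resident} unit for the trait $Z$ and an {\em opponent} unit for $\bZ$. A unit is {\em on} if the player carries the trait, and by the ``opponents in'' a set of villages we mean the opponent units that are on. Each unit has an independent Poisson clock of rate one on the whole time axis, and each ring has an independent uniform mark in $[0,1]$. A ring at a positive time sets the unit on if its mark is below the probability in Eq.~(\ref{rule}), and off otherwise. Rings at negative times have no effect. All rings are independent of the initial configuration.

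Put $L=m^2$. A clock is {\em silent} in a time window if the window contains an interval of length $L$ without a ring. For a bounded set of villages and a window of length $e^{O(m)}$, some clock is silent with probability at most $e^{O(m)-L/2}$. In deterministic statements we assume that no relevant clock is silent, and later we count silent clocks as errors. The state of a unit at a time $t\geq L$ was then set during $(t-L,t]$.

An {\em act} is a ring that sets an opponent unit on, whether or not it was on before. An {\em intrusion at $x$} is an act in $x+N$. With an integer $K\geq2$ to be chosen below, we call $x$
\begin{itemize}
\item {\em perfect} if at time $0$ all its resident units are on and $x+N$ contains no opponents;
\item {\em quiet} at time $t\geq0$ if there is no intrusion at $x$ during $(t-2L,t]$, and either $t\geq2L$ or $x$ is perfect;
\item {\em held} at time $t$ if it is quiet at some time $t_0\leq t$ and suffers fewer than $K$ intrusions during $(t_0,t]$.
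\end{itemize}
The set $x+N$ contains no opponents when $x$ is quiet, and fewer than $K$ when $x$ is held.

\subsection*{The cost of losing a village}

A {\em script} consists of $K$ rings of opponent units, with times $t_1<\dots<t_K$, marks $U_i$ and villages $y_i$, together with directions $z_i\in N$. Its {\em targets} are $u_i=y_i+z_i$, and its weights are $w_i=w(z_i)$. Put $\ell(t)=\sum_{t_i<t}w_i$. Let $R_i$ be the number of resident units in $u_i$ whose last ring before $t_i$, at time $s$ say, had a mark below $\sigma(h_Z-b\ell(s))$. The script {\em succeeds} if
\[
U_i<\exp(h_\bZ-\kappa_Zw_iR_i)\qquad\text{for all }i .
\]
Success depends only on the rings and their marks.

\begin{lemma}\label{script}
(a) Suppose that the rings of a script are acts, and that either all targets coincide or all $w_i=j$. Suppose that for each $i$ every intrusion at $u_i$ during $(t_i-2L,t_i)$ belongs to the script, and that $u_i$ is perfect if $t_i<2L$. Then the script succeeds.

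(b) For every $\eta>0$ there is a $K$ with the following property. Take a fixed finite set of villages and a time window of length $S$. For large $m$, the probability that they contain a successful script with $t_K-t_1\leq4KL$ is at most $Se^{-m(\Gamma_Z(1)-\eta)}$. For scripts with all $w_i=j$, the bound holds with $\Gamma_Z(j)$ in place of $\Gamma_Z(1)$.
\end{lemma}

\pf (a) Take a unit counted in $R_i$, with last ring at time $s>t_i-L$. If $s<0$, the unit is on because $u_i$ is perfect. Otherwise every opponent in $u_i+N$ at time $s$ was set on by an act of the script earlier than $s$. Its tie to $u_i$ is no stronger than the weight of that act. The total pressure on the unit is thus at most $b\ell(s)$, and the unit is on. So $u_i$ contains at least $R_i$ carriers of $Z$ at time $t_i$. The claim follows from Eq.~(\ref{rule}) and $\sigma(u)\leq e^u$.

(b) Fix the times, villages and directions of a script. For one resident unit in a village $u$, let $\zeta(t)$ indicate that its last ring before $t$, at time $s$, had a mark below $\sigma(h_Z-b\ell(s))$. This is a two-state Markov chain, refreshed at rate one to a law with odds $e^{h_Z-b\ell(t)}$. Follow its law forward in time. At each $t_i$ with $u_i=u$, multiply the law by $e^{-\kappa_Zw_i\zeta}$ and normalize it.

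The odds of this law are always at least $e^{h_Z-b\ell(t)}$. This is true before $t_1$, and refreshing preserves it. At $t_i$ the odds are multiplied by $1$ or by $e^{-\kappa_Zw_i}$, while the bound is multiplied by the factor $e^{-bw_i}$, which is no larger. If the odds just before $t_i$ are $q$, the normalizing factor is
\[
\frac{1+qe^{-\kappa_Zw_i}}{1+q}\leq e^{-\varphi(h_Z-b\ell(t_i),\,w_i\kappa_Z)},
\]
since the left side decreases in $q$. Different units are independent, so
\[
\mathbb E\prod_{i=1}^K e^{-\kappa_Zw_iR_i}\leq\exp\Big(-m\sum_{i=1}^K\varphi\big(h_Z-b\ell(t_i),w_i\kappa_Z\big)\Big).
\]
By Eq.~(\ref{split}), the sum is at least the sum of the first $K$ terms of $\Gamma_Z(1)$. If all $w_i=j$, it equals the sum of the first $K$ terms of $\Gamma_Z(j)$. Choose $K$ so that both partial sums are within $\eta/2$ of their limits.

The opponent rings form a Poisson process independent of the resident rings. Integrate over their times and marks, and sum over units and directions. The expected number of successful scripts is then at most $CSm^KL^{K-1}$ times the exponential bound. For large $m$, the polynomial factor is below $e^{\eta m/2}$. \done

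If a held village $x$ stops being held, its last $K$ intrusions are the first $K$ after a quiet time, and consecutive ones are at most $2L$ apart. By part (a), they form a successful script with target $x$.

\subsection*{The cost of winning a village}

Put $\Lambda=(2K+4)L$. In the next lemma, $O$ is the set of directions in which $x$ may face many opponents.

\begin{lemma}\label{invade}
Fix $K$ and $\eta>0$. For every village $x$, set $O\subset N$ and time $t\geq0$ there is an event $I=I(x,O,t)$, determined by the rings in $x$ and $x+N$ during $[t,t+\Lambda]$, with the following properties for large $m$.
\begin{enumerate}
\item[(a)] Suppose that $I$ occurs, and that $x+(N\setminus O)$ contains at most $4K$ opponents at every time in $[t,t+\Lambda]$. Then $x$ is quiet at time $t+\Lambda$.
\item[(b)] If an event $G$ is determined by the rings after $t+L$ and $\Pr(G)\geq1/2$, then
\[
\Pr(I\cap G)\geq\exp\Big(-m\Big[\sum_{z\in O}\Gamma_\bZ(w(z))+\eta\Big]\Big).
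\]
\item[(c)] If $O$ is empty, then $\Pr(I)=1-o(1)$.
\end{enumerate}
\end{lemma}

\pf We measure time from $t$. Choose $n_0\geq0$ such that
\begin{equation}\label{plan}
\sum_{z\in O}\Big[\sum_{n<n_0}\varphi\big(h_\bZ-nw(z)\kappa_Z,\,w(z)\kappa_\bZ\big)+f\big(h_\bZ-n_0w(z)\kappa_Z\big)\Big]\leq\sum_{z\in O}\Gamma_\bZ(w(z))+\frac\eta4 .
\end{equation}
If $O$ is empty or $\kappa_\bZ=b$, we take $n_0=0$. Otherwise $\kappa_Z=b$, and any large $n_0$ will do. Put
\[
\tau=\sqrt m,\qquad s_1=(n_0+1)\tau,\qquad s_2=s_1+\eta/16,\qquad p_0=\sigma(h_Z-4Kj\kappa_\bZ).
\]
Single out $n_0$ resident units of $x$. The event $I$ consists of four requirements.

{\em 1. Residents appear one at a time.} For each $n<n_0$, every opponent unit in $x+O$ rings during $(n\tau,(n+1)\tau-1)$. The selected unit number $n+1$ rings exactly once during $((n+1)\tau-1,(n+1)\tau)$, and not again before $s_1$. At that ring, let $Y_z$ count the opponent units in $x+z$ whose latest mark is below $\sigma(h_\bZ-nw(z)\kappa_Z)$. We require the mark of the selected unit to be below $p_0\exp(-\kappa_\bZ\sum_{z\in O}w(z)Y_z)$.

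{\em 2. The remaining opponents leave.} For $z\in O$, every opponent unit in $x+z$ rings during $(n_0\tau,s_1)$, and its last mark there exceeds $\sigma(h_\bZ-n_0w(z)\kappa_Z)$.

{\em 3. They pause.} No opponent unit in $x+O$ rings during $[s_1,s_2]$.

{\em 4. The residents take hold.} Put $c=p_0(1-e^{-\eta/16})/2$. At every time $s\in[s_2,\Lambda]$, at least $cm$ resident units of $x$ have rung during $(s_1,s]$ with latest mark below $p_0$. No opponent unit in $x+N$ rings during $(s_2,\Lambda]$ with a mark below $e^{h_\bZ-\kappa_Zcm}$.

To prove (a), suppose inductively that $n$ selected units are on from time $n\tau$. When the next one rings, $x+z$ contains at most $Y_z$ opponents for each $z\in O$. Since $\sigma(u-y)\geq\sigma(u)e^{-y}$ for $y\geq0$, that unit is set on. Requirements 2 and 3 then leave $x+O$ without opponents during $[s_1,s_2]$. From $s_1$ until the first intrusion after $s_2$, every resident mark below $p_0$ sets its unit on. By requirement 4, such an intrusion cannot occur by time $\Lambda$. As $s_2<L$, the village is quiet at time $\Lambda$.

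The conditions on ring times in requirements 1 and 2 have probability $e^{-O(\sqrt m)}$. Given the ring times, different stages use different marks, and the $Y_z$ are independent binomial variables. The conditions on the marks therefore have probability $p_0^{n_0}e^{-mF}$, where $F$ is the left side of Eq.~(\ref{plan}). Requirement 3 is independent of these, and has probability at least $e^{-\eta m/4}$.

The count in requirement 4 is binomial with mean at least $2cm$ at each time. It changes by at most one at a ring, and the expected number of rings is polynomial in $m$. A Chernoff bound and a union bound over rings show that requirement 4 holds with probability $1-o(1)$. Its intersection with $G$ is independent of requirements 1--3. This proves (b). For empty $O$ the first three requirements are void, which proves (c). \done

Part (c) has a consequence that we use three times. If, with probability $1-o(1)$, the set $x+N$ contains fewer than $K$ opponents throughout a given interval of length $\Lambda$, then with probability $1-o(1)$ it contains none at the end. We refer to this as {\em clearing}.

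\subsection*{A contour bound}

A {\em block} is a pair $(x,n)$ of a village and an integer time step. The next lemma is a form of Toom's argument~\cite{Toom1980}. Its proof follows the idea of the Toom cycles of Swart, Szab\'o and Toninelli~\cite{SwartSzaboToninelli}.

\begin{lemma}\label{toom}
Let the blocks carry error events with a fixed finite range of dependence, each of probability at most $q$. Let $\psi$ be a linear function of $x$, and let a random set of blocks be called active. Suppose that every active block without an error points to two active blocks within a fixed distance, one with $\psi$ larger by at least $1$ and one with $\psi$ smaller by at least $1$. Suppose also that there is no infinite chain of pointers. Then the probability that a given block is active tends to zero with $q$, uniformly in the block.
\end{lemma}

\pf We claim that every active block is the start of a closed walk with steps of bounded length and the following structure. For some $s\geq1$, the walk makes $s$ marked visits to distinct blocks with errors. It makes $s-1$ steps called jumps, one between each two consecutive marked visits. Every other step raises $\psi$ by at least $1$.

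We use induction along the pointers. A block with an error has the trivial walk. Otherwise, step to the block with larger $\psi$ and follow its walk. Then jump to the block with smaller $\psi$, follow its walk, and step back to the start. Whenever a block is marked twice, delete the stretch between the two visits and merge the marks. This preserves the alternation of marks and jumps, and proves the claim.

The walk is closed, and each jump lowers $\psi$ by a bounded amount, so the walk has $O(s)$ steps. There are at most $C^s$ such marked walks from a given block. For a constant $\Delta$, any $s$ distinct blocks include at least $s/\Delta$ with independent errors. The probability is thus at most $\sum_{s\geq1}C^sq^{s/\Delta}$. \done

\subsection*{Stability through the weak ties}

For $v\in N$, put $A_v=\{z-v:z\in N,\ z\neq v\}$. Every neighbor of $x$ other than $x+v$ is adjacent to a village of $x+A_v$. Let $V\subset N$ be a nonempty set of directions with $\Gamma_\bZ(w(v))<\Gamma_Z(1)$. Choose $\theta$ and $\eta>0$ such that
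\[
\Gamma_\bZ(w(v))+3\eta\leq\theta\leq\Gamma_Z(1)-3\eta\qquad(v\in V).
\]
Take $K$ from Lemma~\ref{script}, and put $T=e^{\theta m}$. For $n\geq0$, the block $(x,n)$ has an {\em error} if one of the following occurs.
\begin{enumerate}
\item A clock within distance $4$ of $x$ is silent in $[nT-(2K+2)L,(n+1)T]$.
\item There is a successful script with rings within distance $3$ of $x$, gaps of at most $2L$, and $t_K\in[nT,(n+1)T]$.
\item For some $v\in V$, none of the events $I(x,\{v\},nT+i\Lambda)$ with $0\leq i<\lfloor T/\Lambda\rfloor$ occurs.
\end{enumerate}
The union of these events is determined by the rings in the region named in item 1, so errors have a finite range of dependence. For fixed $v$, the events in item 3 are independent. By Lemmas~\ref{script} and~\ref{invade}, an error has probability at most $e^{-\eta m}$ for large $m$. We have the following rule.

\begin{quote}
(R) Suppose that $(x,n)$ has no error. If at time $nT$ either $x$ is held, or all of $x+A_v$ is held for some $v\in V$, then $x$ is held at time $(n+1)T$.
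\end{quote}

Indeed, the absence of successful scripts keeps every held village within distance $2$ of $x$ held throughout the block. In the second case, the neighbors of $x$ other than $x+v$ therefore contain fewer than $3K$ opponents at all times. One of the events in item 3 makes $x$ quiet, and it stays held from then on.

We now prove Proposition~\ref{stable} for $w=1$. Take $V=\{\pm e_2\}$, and start with every village perfect. Call $(x,n)$ active if $x$ is not held at time $(n+1)T$. By (R), an active block without an error has $n\geq1$. It points to active blocks of step $n-1$ in $x+A_{-e_2}$ and in $x+A_{e_2}$. By Lemma~\ref{toom} with $\psi(x)=x\cdot e_2$, every village is held at time $nT$ with probability $1-o(1)$, uniformly in $n$. Barring an error, it stays held throughout the next block. Clearing, followed by the limit $n\to\infty$, proves the claim. \done

\subsection*{Stability through the strong ties}

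We next prove Proposition~\ref{stable} for $w=j$. The previous argument fails here, because single villages may be lost quickly through their weak ties. We show instead that opponents cannot establish themselves without support from both the left and the right.

Choose $\Gamma_\bZ(j)+3\eta\leq\theta\leq\Gamma_Z(j)-3\eta$, take $K$ from Lemma~\ref{script}, and put $T=e^{\theta m}$. Start with every village perfect. Throughout, $v\in\{\pm e_1\}$.

The {\em $v$-parents} of an act in village $y$ at time $t$ are the intrusions at $y+v$ during $(t-2L,t)$. They lie in $y$ or in $y+A_{-v}$. A {\em certificate} is a finite set of acts in which every member has a direction $v$ such that all its $v$-parents belong to the set. Certificates have three properties.
\begin{itemize}
\item A finite union of certificates is a certificate.
\item Any number of the earliest members of a certificate form a certificate.
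\item A certificate with exactly $K$ members is a successful script with all $w_i=j$, by Lemma~\ref{script}(a).
\end{itemize}
An act is {\em light} if it belongs to a certificate with fewer than $K$ members, and {\em heavy} otherwise. For a light act, we may keep only the members reached from it through the chosen parents. It thus has such a certificate within distance $2K$ and within the preceding time $2KL$.

We now say that $(x,n)$ has an error if one of the following occurs.
\begin{enumerate}
\item A clock within distance $2K+4$ of $x$ is silent in $[(n-2)T,(n+1)T]$.
\item There is a successful script with all $w_i=j$ and $t_K-t_1\leq4KL$, whose rings lie within distance $2K+3$ of $x$ and in $[(n-2)T+L,(n+1)T]$.
\item We have $n\geq1$, and for one of the two directions $v$ none of the events $I(x+v,\{-v\},(n-1)T+i\Lambda)$ with $1\leq i<\lfloor T/\Lambda\rfloor$ occurs.
\end{enumerate}
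As before, errors have a finite range of dependence and probability $o(1)$. If $(x,n)$ has no error, two facts hold for acts within distance $2$ of $x$ during $((n-1)T,(n+1)T]$.
\begin{enumerate}
\item[(F1)] Any interval of length $L$ contains fewer than $K$ light acts.
\item[(F2)] A heavy act has a heavy $v$-parent for each $v$.
\end{enumerate}
If (F1) failed, the union of the certificates of these acts would have at least $K$ members. If (F2) failed, the heavy act together with the certificates of its $v$-parents would be a certificate, which must have at least $K$ members. In either case the $K$ earliest members would cause an error.

Call $(x,n)$ active if $x$ contains a heavy act during $(nT,(n+1)T]$, and call the time of the first such act its {\em date}. Let $(x,n)$ be active with date $t$ and without an error. We claim that for each $v$ there is a heavy act in $x+A_{-v}$ during $((n-1)T,t)$.

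Suppose not. We first find a time $t'\leq nT$ at which $x+v$ is quiet. For $n=0$, take $t'=0$. For $n\geq1$, (F1) shows that $x+A_{-v}$ contains fewer than $K$ opponents at every time in $((n-1)T+L,nT]$. These villages are exactly the neighbors of $x+v$ other than $x$. So one of the events in item 3 makes $x+v$ quiet at some $t'\in((n-1)T+\Lambda,nT]$.

Now take the first heavy act in $x$ after $t'$. It occurs no later than $t$, and by (F2) it has a heavy $v$-parent. This parent comes after $t'$, because $x+v$ is quiet at $t'$. It is therefore not in $x$, and must lie in $x+A_{-v}$. This contradiction proves the claim.

Thus $(x,n)$ points to two nearby active blocks with earlier dates, one on each side in the direction $e_1$. A chain of $s$ pointers gives $s$ rings with decreasing times in $(0,(n+1)T]$ and bounded spatial steps. The expected number of such sequences is at most $(Cm(n+1)T)^s/s!$, so almost surely no chain is infinite. By Lemma~\ref{toom} with $\psi(x)=x\cdot e_1$, every block is active with probability $o(1)$.

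Finally, fix a village $u$ and a step $n$. With probability $1-o(1)$, the block $(u,n)$ has no error and none of the blocks $(u+z,n)$, $z\in N$, is active. By (F1), the set $u+N$ then contains fewer than $K$ opponents throughout $(nT+L,(n+1)T]$. Clearing, followed by the limit $n\to\infty$, completes the proof of Proposition~\ref{stable}. \done

\subsection*{Takeover outside the loop}

We prove Proposition~\ref{takeover}. Its hypothesis and Eq.~(\ref{split}) allow us to use rule (R), and the errors defined for it, with $V=N$. Fix one of the two parity classes of $\Z^2$, and regard its villages as the cells of a square grid with basis $e_1\pm e_2$. Barring an error, (R) says that a held cell stays held, and that a cell becomes held if the other three cells of a $2\times2$ square containing it are held. This rule cannot enlarge a rectangle, so growth needs rare seeds. Chen~\cite{Chen1992} proved an instability of this kind for a contact process with sexual reproduction. Here a direct argument is available.

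A {\em seed} at cell $x$ and step $n\geq1$ is the event $I(x,N,nT-\Lambda)$. It makes $x$ held at time $nT$, whatever the configuration. Put $C_0=\sum_{z\in N}\Gamma_\bZ(w(z))+\eta$, take $\Delta$ as in the proof of Lemma~\ref{toom}, and fix an integer $B>\Delta(C_0+2)/\eta$. Tile the grid with squares of side $B$. The {\em box} of a square is the concentric square of side $3B$. A set is {\em full} if all its cells are held.

A square can be enlarged to its box by adding $4B$ rows and columns in a fixed order. Choose one cell in each added row or column. An {\em advance} at such a cell is a seed there, followed by $9B$ steps without an error in the box. Errors from step $n$ on depend only on rings after $nT-\Lambda+L$. By Lemma~\ref{invade}(b), an advance at a given step has probability at least $e^{-C_0m}$. Attempts that are $9B+1$ steps apart are independent.

Divide time into {\em periods}, each made of $4B$ parts of $\lceil e^{(C_0+1)m}\rceil$ steps. A square is {\em good} in a period if
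\begin{enumerate}
\item any $6B^2$ consecutive steps of the period contain fewer than $B$ errors in the box;
\item for each $i$, the $i$th part contains a complete advance at the $i$th chosen cell;
\item the last $6B$ steps contain no error in the box.
\end{enumerate}
The first condition fails with probability $O(e^{(C_0+1)m-\eta mB/\Delta})=o(1)$. The second fails with probability $o(1)$, because each part contains of order $e^{(C_0+1)m}$ independent attempts. The third also fails with probability $o(1)$.

{\em If a good square is full at the start of the period, its box is full at the end.} To see this, take a rectangle in the box with both sides at least $B$, and suppose that it is full at some step. During the next $6B^2$ steps fewer than $B$ of its cells suffer an error, so one whole row and one whole column stay held. These steps include $6B$ consecutive steps without errors. During them, (R) refills the rectangle outward from that row and column. Repeating the argument, the rectangle has a held row and a held column for the rest of the period.

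During an advance at a cell adjacent to one of its sides, the rectangle refills within $6B$ steps. The new row or column then fills from the seed within $3B$ further steps. The $4B$ advances thus make the box full, and the third condition ensures that it is full at the end.

Goodness has a range of dependence that is bounded in units of squares and periods. By the theorem of Liggett, Schonmann and Stacey~\cite{LSS1997}, events with bounded range of dependence and probability $1-o(1)$ dominate independent events of some probability $p=1-o(1)$. Follow paths of these independent events backward from a given square through $n$ periods, moving to the same or an adjacent square each time. This is oriented percolation. It survives with a probability that tends to one as $p\to1$, and on survival the number of end points tends to infinity with $n$~\cite{Durrett1984}.

Start the process from any stationary state $\mu$. In one unit of time, each unit independently has a positive chance of a last ring whose mark forces the value that favors $Z$, whatever its neighbors do. Hence $\mu$ dominates a product measure in which each square consists of perfect cells with positive probability. This probability may depend on $m$. The initial configuration is independent of the rings. So as $n\to\infty$ at fixed $m$, on survival one of the end points is full at time $0$ with probability tending to one.

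The given square is therefore full after $n$ periods with probability $1-o(1)$, once $n$ is large. Barring errors, its cells stay held for one more block. Clearing and stationarity give $\mu(\bZ_y>0)=o(1)$ for every neighbor $y$ of these cells, uniformly in $\mu$. The square and the parity class were arbitrary, which proves Proposition~\ref{takeover}. \done

\subsection*{Proof of Theorem~\ref{general}}

We repeat the two proofs of Proposition~\ref{stable}. A vertex of weight $1$ takes the place of $e_2$, and a vertex of weight $j$ takes the place of $e_1$. For a vertex $v$ there is a linear function with $\psi(v)-\psi(z)\geq1$ for all other $z\in N$. Then $\psi\leq-1$ on $A_v$ and $\psi\geq1$ on $A_{-v}$, as Lemma~\ref{toom} requires. That lemma holds in any dimension. Lemma~\ref{script} uses only that the weights are integers between $1$ and $j$. In Lemma~\ref{invade} we replace $4K$ by $|N|K$ and $\eta/16$ by $\eta/(4|N|)$. All spatial distances are multiplied by the range of $N$.

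If the villages have between $(1-\rho)m$ and $m$ players, the barrier in Lemma~\ref{script}(b) is multiplied by $1-\rho$. For small $\rho$ this changes it by less than $\eta/2$, which the choice of $\theta$ allows. Lemma~\ref{invade} remains valid with $c$ multiplied by $1-\rho$, since fewer opponent units only make its first three requirements more likely. Neither proof of Proposition~\ref{stable} used translation invariance. Part (ii) now follows as in Theorem~\ref{main}. \done

\end{document}
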